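\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{con}{Condition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\err}{\mathrm{err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rn}[1]{\|#1\|_{2\to\infty}}

\title{A short proof of a corrected per-subject rate for\\
multi-layer grade of membership analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent{\it Abstract:}
Suppose that $N$ subjects answer $J$ ordinal items on $L$ occasions, with expected
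responses at most $\rho$. The GoM-DSoG algorithm of Qing (2024) estimates their mixed
memberships from a Gram matrix with its diagonal deleted. The main theorem of that paper
asserts a per-subject error of order $\sqrt{\log d/(\rho^2NJL)}+1/N$, where $d=N+J+L$.
This assertion is false in its stated generality. We prove that it becomes true once the
term $\sqrt{\log d/(\rho JL)}$ is added, with no further assumption. The original bound
follows when $\min\{\rho N,\,N^2\log d/(\rho JL)\}$ is bounded, and we show that no
estimator attains it when this quantity diverges. The proof is short because the responses
are nonnegative: one exponential moment of a column sum controls both the spectral norm and
the rows of the noise. The only outside results used for the upper bound are Weyl's
inequality and the trace inequality of Lieb and Tropp.
\end{quotation}

\section{Introduction}\label{sec1}
Questionnaires with ordered answers are often given to the same people several times. Each
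occasion produces a matrix of responses, called a layer. The grade of membership (GoM) model
\citep{woodbury} describes one such matrix by letting every subject be a mixture of $K$
latent classes. The mixing weights can be read from a simplex formed by the rows of the
leading eigenvectors \citep{mao,chengu}. \citet{qing} extended the model to several layers
with common weights and proposed the estimator GoM-DSoG, which uses the bias adjustment of
\citet{leilin}. Theorem 1 of that paper bounds the largest error over all subjects.

Row-wise bounds for a Gram matrix with deleted diagonal are delicate, because its entries are
dependent. The closest earlier result is Theorem 1 of \citet{cai}, proved by a long
leave-one-out and leave-two-out analysis. In the present model, with $d=N+J+L$, it bounds the
relative row-wise eigenvector error by a multiple of
\[
\frac{\log d}{\sqrt{\rho^2NJL}}+\frac1N+\sqrt{\frac{\log d}{\rho JL}},
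\]
provided that this quantity is small. Its first term exceeds the one in \citet{qing} by a
factor $\sqrt{\log d}$, so it does not cover the sparsest data allowed there. For bipartite
block models, \citet{nst} saved this factor in the spectral norm, using a matrix Bernstein
inequality and combinatorial moment estimates, and \citet{braun} gave an entrywise analysis by
extending the perturbation theory of \citet{lei}. Uniform error bounds for related membership
models appear in \citet{chg} and \citet{qing26}.

This paper gives a short proof of the theorem of \citet{qing}, to the extent that the theorem
is true. It cannot be proved as stated: each subject supplies only $JL$ responses, and this
limits the accuracy of every estimator (Proposition \ref{lower}). We prove the bound with the
missing term restored (Theorem \ref{main}). The stated bound then follows, with no logarithmic
loss, in every regime of $(N,J,L,\rho)$ in which it is valid (Corollary \ref{regimes}).

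The simplification lies in Lemma \ref{conc}. Rather than split the noise into linear and
quadratic parts and track cancellations in each, we dominate the random coefficients by the
column sums of the data. These sums are independent, and one bound on their exponential moments
gives both estimates that we need. This removes the leave-two-out matrices, the truncation and
the moment counting. The other ideas are known. The leave-one-out comparison comes from
\citet{zb} and \citet{afwz}, the vertex hunting argument adapts that of \citet{gv}, and the
lower bound is a standard use of Fano's inequality; see \citet{jinke} and \citet{cai} for lower
bounds in related models. We write these steps out, and quote no theorem on row-wise
perturbation or on vertex hunting.

\emph{Notation:} We write $[m]=\{1,\ldots,m\}$, $e_i$ for a standard basis vector and
$\mathbf 1$ for the vector of ones. For vectors, $\|\cdot\|$, $\|\cdot\|_1$ and
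$\|\cdot\|_\infty$ are the $l_2$, $l_1$ and maximum norms. A matrix $H$ has transpose $H'$, rows
$H(i,:)$, spectral norm $\|H\|$ and largest Euclidean row norm $\rn H$. The $k$-th largest
eigenvalue of a positive semidefinite $H$ is $\lambda_k(H)$, and $\preceq$ is the semidefinite
order.

Section \ref{sec2} recalls the model. Section \ref{sec3} describes the estimator and states the
results. Section \ref{sec4} concludes, and Section \ref{sec5} contains all proofs.

\section{Multi-layer grade of membership model}\label{sec2}
\subsection{The model}
A membership matrix is a matrix $\Pi\in[0,1]^{N\times K}$ whose rows sum to one. Subject $i$ is
pure in class $k$ if $\Pi(i,:)=e_k'$. As in \citet{qing}, every class has a pure subject,
$K\le\min(N,J)$, and the largest possible response $M$ is a fixed positive integer.

\begin{defin}
Given $\Pi$ and item parameters $\Theta_1,\ldots,\Theta_L\in[0,M]^{J\times K}$, put
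$\mathscr R_l=\Pi\Theta_l'$. Under the multi-layer GoM model the responses are independent, with
\[
R_l(i,j)\sim\mathrm{Binomial}\bigl(M,\mathscr R_l(i,j)/M\bigr),
\qquad i\in[N],\ j\in[J],\ l\in[L].
\]
\end{defin}

\subsection{Response intensity scaling}
Let $\rho\in(0,M]$ be the largest entry of $\Theta_1,\ldots,\Theta_L$, and let
$B_l=\Theta_l/\rho$. It is convenient to place the layers side by side. Put
\[
n=JL,\qquad d=N+J+L,\qquad R=[R_1,\ldots,R_L],\qquad B'=[B_1',\ldots,B_L'].
\]
Then $R$ is an $N\times n$ matrix with independent entries, and $\mathscr R:=\EE R=\rho\Pi B'$.
Each entry of $R$ has mean and variance at most $\rho$.

\section{Debiased spectral method and its theoretical guarantees}\label{sec3}
\subsection{Debiased spectral method}
Let $S$ be the matrix $RR'=\sum_lR_lR_l'$ with its diagonal replaced by zeros. Off the diagonal,
$\EE S$ agrees with $\mathcal S:=\mathscr R\mathscr R'$, whose column space lies in that of
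$\Pi$. Algorithm \ref{alg} is the membership estimator of \citet{qing}. Its second step is the
successive projection algorithm (SPA) of \citet{araujo}.

\begin{algorithm}[ht]
\caption{GoM-DSoG, estimation of the memberships}\label{alg}
\begin{algorithmic}[1]
\State Let the columns of $\hat U$ be orthonormal eigenvectors of $S$ for its $K$ eigenvalues of
largest magnitude.
\State Select $K$ rows of $\hat U$ in turn, each time taking a row farthest from the span of
those already selected. Let $\hat{\mathcal I}$ list their indices.
\State Form $\hat H=\max\bigl(0,\hat U\,\hat U(\hat{\mathcal I},:)^{-1}\bigr)$, with the maximum
taken entrywise.
\State Divide each row of $\hat H$ by its sum to obtain $\hat\Pi$.
\end{algorithmic}
\end{algorithm}

If a row of $\hat H$ vanishes, any probability vector may be returned for it. The per-subject
error is
\[
\err(\hat\Pi,\Pi)=\min_{\mathcal P}\max_{i\in[N]}\|e_i'(\hat\Pi-\Pi\mathcal P)\|_1,
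\]
where $\mathcal P$ ranges over the $K\times K$ permutation matrices. It never exceeds $2$.

\subsection{Consistency results}
The hypotheses of \citet{qing} are the following.

\begin{assum}\label{A1}
$\rho^2NJL/\log d\to\infty$.
\end{assum}

\begin{assum}\label{A2}
$\lambda_K(\sum_{l}B_l'B_l)\ge c_1JL$ for a constant $c_1>0$.
\end{assum}

\begin{con}\label{C1}
$K=O(1)$, and $\lambda_K(\Pi'\Pi)\ge c_2N/K$ for a constant $c_2>0$.
\end{con}

The last requirement is printed there as $\lambda_K(\Pi'\Pi)=O(N/K)$. The upper bound is
automatic, and the lower bound is what that paper uses. Define
\[
r_0=\sqrt{\frac{\log d}{\rho^2NJL}}+\frac1N,\qquad r_1=\sqrt{\frac{\log d}{\rho JL}}.
\]
Theorem 1 of \citet{qing} asserts that, under these hypotheses,
\begin{equation}\label{claim}
\err(\hat\Pi,\Pi)=O(r_0)\quad\text{with high probability.}
\end{equation}
Our first result shows that (\ref{claim}) needs a correction.

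\begin{prop}\label{lower}
Let $K\ge2$, $N\ge\max(16,2K)$ and $\rho\in(0,M]$. For every estimator $\tilde\Pi$ there are
parameters with intensity $\rho$, satisfying Assumption \ref{A2} with $c_1=1/(2K)$ and Condition
\ref{C1} with $c_2=1/4$, under which
\[
\PP\left(\err(\tilde\Pi,\Pi)\ge\frac1{4K}\min\left\{1,\sqrt{\frac{\log N}{\rho JL}}\right\}
\right)\ge\frac12 .
\]
\end{prop}

For example, take $K=3$, $\rho=0.2$, $J=N/5$ and $L=5$, the scaling in Experiment 1 of
\citet{qing}. Assumption \ref{A1} holds and $r_0$ has order $\sqrt{\log N}/N$, whereas the lower
bound has order $\sqrt{\log N/N}$. Letting all three dimensions grow does not help. For $\rho=1$,
$J=N$ and $L=\lceil\sqrt N\rceil$, we have $r_0=O(1/N)$ and a lower bound of order
$N^{-3/4}\sqrt{\log N}$.

\begin{rem}
The argument in \citet{qing} bounds the absolute row sums of $S-\mathcal S$ by applying
Bernstein's inequality to $\sum_{h\ne i}(S-\mathcal S)(i,h)v_h$ for a fixed sign vector $v$.
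However, the signs that produce an absolute row sum depend on the data. The summands are also
dependent, since all of them involve the responses of subject $i$. This shared noise is the
source of the term $r_1$.
\end{rem}

Our main result is the corrected bound. To prove it, we first estimate $S-\mathcal S$ in spectral
norm and along single rows. We deduce that the rows of $\hat U$ lie close to a simplex, and then
check that SPA finds its vertices.

\begin{thm}\label{main}
Under Assumption \ref{A2} and Condition \ref{C1}, there is a constant $C=C(K,M,c_1,c_2)$ such
that, with probability at least $1-2d^{-4}$, the output of Algorithm \ref{alg} satisfies
\[
\err(\hat\Pi,\Pi)\le C\left(\sqrt{\frac{\log d}{\rho^2NJL}}+\frac1N
+\sqrt{\frac{\log d}{\rho JL}}\right).
\]
\end{thm}

No relation between $N$, $J$, $L$ and $\rho$ is required. Assumption \ref{A1} serves only to make
the first term tend to zero. Together, the two results determine when (\ref{claim}) is valid.

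\begin{cor}\label{regimes}
Fix $K\ge2$, consider a sequence of values $(N,J,L,\rho)$ satisfying Assumption \ref{A1}, and put
\[
\tau=\min\left\{\rho N,\ \frac{N^2\log d}{\rho JL}\right\}.
\]
\begin{itemize}
\item[(a)] If $\tau$ is bounded, then under Assumption \ref{A2} and Condition \ref{C1}, GoM-DSoG
satisfies $\err(\hat\Pi,\Pi)=O(r_0)$ with probability at least $1-2d^{-4}$.
\item[(b)] If $\tau$ is unbounded, then every estimator violates (\ref{claim}) for some sequence
of parameters satisfying Assumption \ref{A2} and Condition \ref{C1}.
\end{itemize}
\end{cor}

Part (a) covers the whole sparse regime $\rho=O(1/N)$, down to the threshold in Assumption
\ref{A1}.

\section{Conclusion}\label{sec4}
The per-subject error of GoM-DSoG is $O(r_0+r_1)$, and a single moment bound for column sums
supplies all the concentration needed to prove it. The corrected rate supports the conclusion of
\citet{qing} that more items, more layers and a higher intensity improve the estimates. The
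benefit of more subjects is limited. They help to locate the latent classes, but the membership of
one person must still be inferred from that person's own $JL$ answers. We have not optimized the
dependence of $C$ on $K$, and we have not examined the estimation of the item parameters or of $K$.

\section{Supplementary Materials}\label{sec5}
\subsection{Proof of Proposition \ref{lower}}
\begin{proof}
Put $\beta=(4K)^{-1}\min\{1,\sqrt{\log N/(\rho n)}\}$. Let the rows of $B$ run cyclically through
$e_1',\ldots,e_K'$, so that $\lambda_K(B'B)=\lfloor n/K\rfloor\ge n/(2K)$. Let $\Pi_0$ have
$\lfloor N/(2K)\rfloor\ge N/(4K)$ pure subjects in each class, and let its other $m\ge N/2$ rows
equal $\mathbf 1'/K$. For each of these $m$ subjects $i$, obtain $\Pi_i$ by adding
$\beta(e_1-e_2)'$ to row $i$ of $\Pi_0$. The pure subjects ensure Condition \ref{C1}. They also
make every nontrivial permutation cost $2$, so $\err(\Pi_i,\Pi_h)=2\beta$ for distinct $i,h$. By
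the triangle inequality, $\err(\tilde\Pi,\Pi_i)<\beta$ holds for at most one of the $m$ indices.

Let $\PP_i$ be the law of $R$ under $\Pi_i$. It differs from $\PP_0$ only in row $i$, where the
success probabilities move from $q=\rho/(MK)\le1/2$ by at most $\rho\beta/M$. The Kullback--Leibler
divergence of $\mathrm{Binomial}(M,p)$ from $\mathrm{Binomial}(M,q)$ is at most
$M(p-q)^2/(q(1-q))$. Hence
\[
\mathrm{KL}(\PP_i\,\|\,\PP_0)\le2K\rho n\beta^2\le\tfrac1{16}\log N .
\]
Fano's inequality \citep[Section 2.10]{ct}, with the mutual information bounded by the largest
divergence from $\PP_0$, says that any rule for identifying a uniformly chosen $i$ errs with
probability at least
\[
1-\frac{\max_i\mathrm{KL}(\PP_i\,\|\,\PP_0)+\log2}{\log m}\ge1-\frac{1/16+1/4}{3/4}>\frac12 .
\]
Here we used $\log2\le\frac14\log N$. Thus $\PP_i(\err(\tilde\Pi,\Pi_i)\ge\beta)\ge1/2$ for some $i$.
\end{proof}

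\subsection{Proof of Theorem \ref{main}}
Put
\[
\mu=\rho N,\qquad \omega=\rho^2Nn,\qquad \epsilon=\sqrt{\frac{(1+\mu)\log d}{\omega}},\qquad
\eta=32M\epsilon+\frac1N,\qquad \gamma=\frac{c_1c_2}K .
\]
Since $\eta\le32M(r_0+r_1)$, it suffices to show that $\err(\hat\Pi,\Pi)=O(\eta)$. The error is at
most $2$, so we may assume that $\eta$ is below any positive constant depending on $K$ and $\gamma$.
In particular, we take $\epsilon\le1$ and $\eta\le\gamma/(12\sqrt K)$.

Write $A=S/\omega$, $\mathcal A=\mathcal S/\omega$ and $E=A-\mathcal A$. The matrix
$\mathcal A=\Pi B'B\Pi'/(Nn)$ has entries in $[0,1/N]$. Since
$\mathcal A\succeq c_1\Pi\Pi'/N$, it has rank $K$ and $\lambda_K(\mathcal A)\ge\gamma$.

\begin{lem}\label{conc}
Fix $i\in[N]$, and let $v\in\mathbb R^N$ be a function of the rows of $R$ other than row $i$. Each
of the inequalities
\[
|e_i'Ev|\le\eta\|v\|_\infty\qquad\text{and}\qquad\|E\|\le\eta
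\]
holds with probability at least $1-2Nd^{-7}$.
\end{lem}

\begin{proof}
Let $\phi(x)=e^x-1-x$, so that $\phi(x)\le x^2$ on $[0,1]$. Set $s=\epsilon/(2+2\mu)$, $t=s/M$ and
$a=16M\epsilon\omega$; then $ta=8\log d$. The column sum $Z_{ij}=\sum_{h\ne i}R(h,j)$ is a sum of
independent Bernoulli variables with total mean $m\le\mu$, so
$\EE e^{sZ_{ij}}\le\exp(m(e^s-1))$. As $m(e^s-1)\le2\mu s\le1$, we get
\begin{equation}\label{moment}
\EE\phi(sZ_{ij})\le\phi\bigl(m(e^s-1)\bigr)+m\phi(s)\le4\mu(1+\mu)s^2=\frac{\log d}{\rho n}.
\end{equation}
Both inequalities follow from this estimate.

\emph{The row bound.} Let $\xi_i=R(i,:)-\mathscr R(i,:)$. Its entries are bounded by $M$ and have
variance at most $\rho$, so $\EE|\xi_{ij}|^k\le\rho M^k$ for $k\ge2$. Therefore
$\EE e^{x\xi_{ij}}\le1+\rho\phi(M|x|)$ for all real $x$. Suppose that $w\in\mathbb R^n$ is a
function of the other rows and that $|w_j|\le Z_{ij}$ for all $j$. Integrate over row $i$ first,
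and then use the independence of $Z_{i1},\ldots,Z_{in}$:
\[
\EE e^{\pm t\langle\xi_i,w\rangle}\le\EE\prod_{j=1}^n\bigl(1+\rho\phi(sZ_{ij})\bigr)
\le\Bigl(1+\frac{\log d}n\Bigr)^n\le d .
\]
By Markov's inequality,
\begin{equation}\label{tail}
\PP(|\langle\xi_i,w\rangle|>a)\le2d^{-7}.
\end{equation}
The same holds, in any row, for a deterministic $w$ with $\|w\|_\infty\le\mu$, because
$\phi(s\mu)\le s^2\mu^2\le\log d/(\rho n)$. Now rescale $v$ so that $\|v\|_\infty\le1$, and write
\[
\omega\,e_i'Ev=\Bigl\langle\xi_i,\sum_{h\ne i}v_hR(h,:)\Bigr\rangle
+\frac1N\sum_{h\ne i}v_h\bigl\langle\xi_h,N\mathscr R(i,:)\bigr\rangle-\mathcal S(i,i)v_i .
\]
Since $R$ is nonnegative, $|\sum_{h\ne i}v_hR(h,j)|\le Z_{ij}$. Thus (\ref{tail}) applies to all
$N$ inner products on the right. Outside an event of probability $2Nd^{-7}$, the right side is at
most $2a+\omega/N=\eta\omega$ in absolute value.

\emph{The spectral bound.} We have $S=\sum_jG_j$, where $G_j$ is $R(:,j)R(:,j)'$ with its diagonal
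deleted. These matrices are independent, symmetric and entrywise nonnegative. For any $i$, row $i$
of $G_j$ has sum $R(i,j)Z_{ij}$. Moreover, every row sum of $G_j$ is at most $MZ_{ij}$, because
row $h\ne i$ has sum
\[
R(h,j)R(i,j)+R(h,j)\bigl(Z_{ij}-R(h,j)\bigr)\le MR(h,j)+M\bigl(Z_{ij}-R(h,j)\bigr).
\]
Hence $e_i'G_j^k\mathbf 1\le R(i,j)(MZ_{ij})^k$ for $k\ge1$. Since $R(i,j)$ is independent of
$Z_{ij}$, summing the power series shows that row $i$ of the matrix $\EE\phi(\pm tG_j)$ has
absolute sum at most $\rho\,\EE\phi(sZ_{ij})\le(\log d)/n$. The spectral norm of a symmetric matrix
is at most its largest absolute row sum, so
\[
\log\EE e^{\pm tG_j}\preceq\EE e^{\pm tG_j}-I\preceq\pm t\,\EE G_j+\frac{\log d}n\,I .
\]
For a fixed symmetric matrix $H$ and a bounded random symmetric matrix $X$, Lieb's concavity
theorem gives $\EE\tr e^{H+X}\le\tr\exp(H+\log\EE e^X)$ \citep[Corollary 3.3]{tropp}. Applying this
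once for each $j$ yields
\[
\EE\tr e^{\pm t(S-\EE S)}\le\tr\exp\Bigl(\mp t\,\EE S+\sum_j\log\EE e^{\pm tG_j}\Bigr)\le Nd .
\]
By Markov's inequality, $\PP(\|S-\EE S\|>a)\le2Nd^{-7}$. Finally, $\mathcal S-\EE S$ is diagonal
with entries in $[0,\omega/N]$, and $a+\omega/N\le\eta\omega$.
\end{proof}

The next lemma places the rows of $\hat U$ near a simplex.

\begin{lem}\label{simplex}
With probability at least $1-2d^{-4}$, we can write $\sqrt N\hat U=\Pi W+\Delta$, where $W$ is a
$K\times K$ matrix, $\rn W\le2/\gamma$ and $\rn\Delta\le\delta:=24\sqrt K\eta/\gamma^2$.
\end{lem}

\begin{proof}
Let $E_i$ be $E$ with row and column $i$ replaced by zeros. Let the columns of $V_i$ be orthonormal
eigenvectors for the $K$ largest eigenvalues of $\mathcal A+E_i$, chosen as a function of that
matrix. Then $V_i$ does not depend on row $i$ of $R$. Apply Lemma \ref{conc} to each column of each
$V_i$. With probability at least $1-2(NK+1)Nd^{-7}\ge1-2d^{-4}$,
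\begin{equation}\label{event}
\|E\|\le\eta\qquad\text{and}\qquad\|e_i'EV_i\|\le\sqrt K\eta\rn{V_i}\quad\text{for all }i\in[N].
\end{equation}
We work on this event. As $\|E_i\|\le\|E\|\le\gamma/4$, Weyl's inequality shows that each of $A$ and
$\mathcal A+E_i$ has $K$ eigenvalues at least $3\gamma/4$, and all others in $[-\gamma/4,\gamma/4]$.

Fix $i$. Write $V=V_i$, $\nu=\rn V$, $(\mathcal A+E_i)V=V\Gamma$ and $Q=I-\hat U\hat U'$. By
(\ref{event}), the residual
\[
F:=AV-V\Gamma=e_ie_i'EV+(I-e_ie_i')Ee_i\,e_i'V
\]
has norm at most $(\sqrt K+1)\eta\nu$. Taking norms in $QV\Gamma=(QAQ)QV-QF$ gives
$\frac{3\gamma}4\|QV\|\le\frac\gamma4\|QV\|+\|F\|$, which is the argument of \citet{dk}. Since
$\hat UU_0$-independent projections $\hat U\hat U'$ and $VV'$ have equal rank, it follows that
\[
\|\hat U\hat U'-VV'\|=\|QV\|\le\frac2\gamma\|F\|\le\frac\nu2 .
\]
Comparing the rows of the two projections gives $\nu\le\rn{\hat U}+\nu/2$, that is,
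$\nu\le2\rn{\hat U}$. Therefore, for every $i$,
\begin{equation}\label{row}
\|e_i'E\hat U\|=\|e_i'E\hat U\hat U'\|\le\|e_i'EV\|+\frac{\eta\nu}2\le3\sqrt K\eta\rn{\hat U}.
\end{equation}

Write $A\hat U=\hat U\hat\Lambda$, so that $\|\hat\Lambda^{-1}\|\le2/\gamma$ and
\[
\sqrt N\hat U=\sqrt N\mathcal A\hat U\hat\Lambda^{-1}+\sqrt NE\hat U\hat\Lambda^{-1}.
\]
The first term has the form $\Pi W$; call the second $\Delta$. Since $\rn{\mathcal A}\le N^{-1/2}$,
the rows of $\Pi W$ have norm at most $2/\gamma$. They include the rows of $W$, because every class
has a pure subject. By (\ref{row}),
\[
\rn\Delta\le\frac{6\sqrt K\eta}\gamma\rn{\sqrt N\hat U}
\le\frac{6\sqrt K\eta}\gamma\Bigl(\frac2\gamma+\rn\Delta\Bigr).
\]
As $6\sqrt K\eta/\gamma\le1/2$, this gives $\rn\Delta\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Work on the event of Lemma \ref{simplex}, and recall that $\delta$ may be assumed small. The implied
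constants below depend only on $K$ and $\gamma$. Replacing $\hat U$ by $Y=\sqrt N\hat U$ does not
change the output of the algorithm. Let $y_i$ and $w_k$ be the transposed rows of $Y$ and $W$. For a
unit vector $x$, the bounds $\|\Pi\|\le\sqrt N$ and $\|\Delta\|\le\sqrt N\delta$ give
\[
\sqrt N=\|Yx\|\le\sqrt N(\|Wx\|+\delta).
\]
So the singular values of $W$ are at least $1/2$. In particular, each $w_k$ is at distance at least
$1/2$ from the span of the others.

We claim that the rows selected by SPA lie within $O(\delta)$ of distinct vertices $w_k$. Suppose
that this holds for the rows selected so far, fewer than $K$ in number, and call their vertices
used. Let $T$ and $\hat T$ be the orthogonal projections onto the complements of the spans of the
used vertices and of the selected rows. Both spans have the same dimension, and a unit vector in the
first has coefficients of norm at most $2$ in the used vertices. It therefore lies within
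$O(\delta)$ of the second span, whence $\|\hat T-T\|=O(\delta)$.

Put $u_k=Tw_k$. If $w_k$ is used, then $u_k=0$. Otherwise $\|u_k\|\ge1/2$, and $\|u_k-u_h\|\ge1/2$
for all $h\ne k$. Thus $b:=\max_k\|u_k\|\ge1/2$. Uniformly in $i$,
\[
\|\hat Ty_i\|^2=\Bigl\|\sum_k\Pi(i,k)u_k\Bigr\|^2+O(\delta).
\]
The next selected subject maximizes the left side, and some pure subject achieves $b^2+O(\delta)$.
The membership vector $\pi$ of the selected subject therefore satisfies
\[
\sum_k\pi_k\bigl(b^2-\|u_k\|^2\bigr)+\sum_{k<h}\pi_k\pi_h\|u_k-u_h\|^2
=b^2-\Bigl\|\sum_k\pi_ku_k\Bigr\|^2=O(\delta).
\]
All terms on the left are nonnegative. Choose $k$ with $\pi_k\ge1/K$. If $w_k$ were used, the first
sum would be at least $1/(4K)$, which is impossible for small $\delta$. So $w_k$ is unused, and the
second sum is at least $(1-\pi_k)/(4K)$. Hence $1-\pi_k=O(\delta)$, and the selected row lies within
$O(\delta)$ of $w_k$. The claim follows by induction.

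After $K$ rounds, $Y(\hat{\mathcal I},:)=\mathcal P'W+O(\delta)$ for a permutation matrix
$\mathcal P$. This matrix is invertible, with inverse $W^{-1}\mathcal P+O(\delta)$. Every row of
$Y\,Y(\hat{\mathcal I},:)^{-1}$ is thus within $O(\delta)$, in $l_1$ norm, of the corresponding row
$p$ of $\Pi\mathcal P$. Taking positive parts cannot increase this distance. Normalizing the
resulting nonzero row $z$ at most doubles it, because
\[
\bigl\|z/\|z\|_1-z\bigr\|_1=\bigl|1-\|z\|_1\bigr|\le\|z-p\|_1 .
\]
We conclude that $\err(\hat\Pi,\Pi)=O(\delta)=O(\eta)$.
\end{proof}

\subsection{Proof of Corollary \ref{regimes}}
\begin{proof}
By the definitions,
\[
\frac{r_0}{r_1}=\frac1{\sqrt{\rho N}}+\sqrt{\frac{\rho n}{N^2\log d}}
\in\bigl[\tau^{-1/2},\,2\tau^{-1/2}\bigr].
\]
If $\tau$ is bounded, then $r_1=O(r_0)$, and (a) follows from Theorem \ref{main}.

For (b), pass to a subsequence along which $\tau\to\infty$. Then $r_1/r_0\to\infty$ and
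$N\ge\tau/M\to\infty$, so $r_0\to0$ by Assumption \ref{A1}. Multiplying the two terms in the
definition of $\tau$ gives $N^3\log d/n\ge\tau^2\ge1$ eventually. Hence
$d\le N+n+1\le3N^3\log d$. Since $\log\log d\le\frac12\log d$, it follows that $\log d\le8\log N$.
The lower bound of Proposition \ref{lower} is then at least $(4K)^{-1}\min\{1,r_1/\sqrt8\}$, and its
ratio to $r_0$ tends to infinity.
\end{proof}

\noindent\emph{Typographical correction.} In the proof of Lemma \ref{simplex}, the sentence after
the citation of Davis and Kahan should begin ``Since the projections $\hat U\hat U'$ and $VV'$ have
equal rank''. No independence is used in that step.

\end{document}
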